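# The best exponent for Thompson Sampling with parameter h

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thompson Sampling with parameter $h$ plays each arm with probability proportional to the $h$-th power of its posterior probability of being best. We ask which $h$ is best in the worst case, and answer for contextual bandits with $N$ candidate models. For a fixed number of arms and a long horizon $T$, the worst-case regret has order $\sqrt{TN^{1-h}\log N}$ when $0<h\le\frac12$, and $\sqrt{TN^{h}}$ when $\frac12<h<1$. Larger exponents are worse, so $h=\frac12$ is the unique best fixed exponent. With $N^\kappa$ arms, $\kappa<1$, the best exponent is $1/(2-\kappa)$. We also optimise over all monotone transformations of the best-arm probabilities. Up to a logarithm, the least worst-case regret with $n$ arms is $\min\{T,\ n^{1/3}T^{2/3},\ (nN)^{1/4}T^{1/2}\}$.

## 1. Introduction

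In a bandit problem a learner repeatedly picks one of several arms and sees only the reward of that arm. In the contextual version the learner first sees side information, such as the covariates of the next patient, and the best arm may depend on it. Thompson Sampling (TS) [10] plays each arm with its posterior probability of being best.

One can raise these probabilities to a power $h$ and renormalise. Thall and Wathen [9] used this rule for clinical trials, and $h=\frac12$ is one of their two suggested settings (see also [7]). Ha [2] studied its regret for two Bernoulli arms and gave a logarithmic bound on an interval of exponents. Remark 1 of [2] describes a tension: a small $h$ wastes plays when the learner's information is good, and a large $h$ is costly when that information is wrong. We ask which exponent balances these two costs, and whether a transformation other than a power balances them better. We know of no earlier work on either question.

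We work with a finite class of reward models, where wrong information is known to hurt TS. Liu and Li [5] showed that TS can have regret $\Omega(\sqrt{T/\pi})$ when the true model has small prior mass $\pi$. For a uniform prior on $N$ models this is $\Omega(\sqrt{NT})$. Zhang [11] gave a related example. Li [4] mixed a variant of TS with uniform exploration, obtained regret $O(n^{1/3}T^{2/3}\sqrt{\log N})$, and asked whether the gap to $\sqrt T$ can be closed. The rate $\sqrt{nT\log N}$ is attained by SquareCB [1] and Feel-Good TS [11]. Both steer their exploration by the sizes of the predicted rewards.

We determine what can be achieved by transforming the best-arm probabilities alone. For a fixed number of arms, the square root lowers the factor $N^{1/2}$ of TS to $N^{1/4}$, up to a logarithm. On long horizons no monotone transformation gives a smaller power of $N$.

### 1.1 Notation and assumptions

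There are $n$ arms, a set $\mathcal X$ of contexts, and a known class $\mathcal F$ of $N$ models $f:\mathcal X\times\{1,\dots,n\}\to[0,1]$. Each model comes with a fixed best arm $a_f(x)\in\arg\max_i f(x,i)$. One unknown model $f^*\in\mathcal F$ is true.

In round $t$ a context $x_t$ is chosen, possibly depending on the history. The learner plays an arm $I_t$ and receives a Bernoulli reward with mean $f^*(x_t,I_t)$. The regret is
$$E\sum_{t=1}^T\Big(\max_i f^*(x_t,i)-f^*(x_t,I_t)\Big).$$
All expectations are taken under $f^*$. The learner's prior is uniform on $\mathcal F$. We write:

- $L_t(f)$: the likelihood ratio of $f$ to $f^*$ for the first $t-1$ rewards;
- $W_t=\sum_f L_t(f)$, so that $W_1=N$ and $W_t\ge1$;
- $w_t(f)=L_t(f)/W_t$: the posterior;
- $p_t(i)=\sum_{f:\,a_f(x_t)=i}w_t(f)$: the posterior probability that arm $i$ is best.

We assume $2\le n\le N$, $N\ge64$ and $T\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $0<\alpha<1$ put $\bar\alpha=\min\{\alpha,1-\alpha\}$ and $C_\alpha=C/\sqrt{\bar\alpha}$. Some examples below repeat a model. The copies can be made distinct on a context that never occurs.

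### 1.2 The parameter h and general links

A *link* is a nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(1/n)>0$. It may depend on $n$, $N$ and $T$. The corresponding algorithm plays arm $i$ with probability
$$q_t(i)=\frac{\varphi(p_t(i))}{\sum_j\varphi(p_t(j))}.$$
Let $R_T(\varphi)$ be the supremum of its regret over $\mathcal X$, $\mathcal F$, $f^*$ and the rule choosing the contexts. TS with parameter $h$ is the link $\varphi(u)=u^h$, for which we write $R_T(h)$.

### 1.3 Main results

**Theorem 1.** *Let $0<h<1$, and put*
$$A=n^{1-h}N^h,\qquad B=\min\{n,N^h\}\,N^{1-h}.$$

*(a) If $T\ge N^2\log N$, then*
$$c\sqrt{T(A+B\log N)}\ \le\ R_T(h)\ \le\ C_h\sqrt{T(A+B\log N)}.$$

*(b) For every $T$ we have $c\Lambda_h\le R_T(h)\le C_h\Lambda_h\log N$, where*
$$\Lambda_h=\min\Big\{T,\ \sqrt{TA}+\min\big\{\sqrt{TB},\,(nT)^{1/(1+h)}\big\}\Big\}.$$

*For $h\ge1$ we have $R_T(h)\ge c\min\{T,\sqrt{NT}\}$.*

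**Remark 1.** The term $A$ is the cost of wrong information, and $B\log N$ is the cost of distrusting good information. For fixed $n$ and $h$, part (a) reads
$$R_T(h)\asymp\begin{cases}\sqrt{TN^{1-h}\log N},&0<h\le\frac12,\\[2pt] \sqrt{TN^{h}},&\frac12<h<1.\end{cases}$$
Every fixed $h\ne\frac12$ therefore loses a power of $N$ against $h=\frac12$.

If $n\asymp N^\kappa$ with $0\le\kappa<1$, the exponent of $N$ in $A+B$ is
$$\max\big\{\kappa+h(1-\kappa),\ \min\{1,1+\kappa-h\}\big\}.$$
Its unique minimiser is $h=1/(2-\kappa)$. So the best rule moves from the square root towards ordinary TS as the number of arms approaches the number of models.

**Theorem 2.** *(a) If $n\le N/\log^3N$ and $T\ge N^2\log N$, then*
$$c\,(nN\log N)^{1/4}\sqrt T\ \le\ \inf_\varphi R_T(\varphi)\ \le\ C\,(nN\log N)^{1/4}\sqrt T.$$
*The upper bound holds for the link $\varphi(u)=u+\sqrt{u/(n\log N)}$.*

*(b) For every $n\le N$ and every $T$ we have $c\Lambda\le\inf_\varphi R_T(\varphi)\le C\Lambda\log N$, where*
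$$\Lambda=\min\big\{T,\ n^{1/3}T^{2/3},\ (nN)^{1/4}T^{1/2}\big\}.$$

**Remark 2.** For fixed $n$, Theorem 1(a) with $h=\frac12+\frac{\log\log N}{2\log N}$ gives regret $O((N\log N)^{1/4}\sqrt T)$. On long horizons the power family is thus optimal among all links, up to a constant factor.

**Remark 3.** The lower bounds in part (b) of both theorems hold with i.i.d. contexts. Adaptive contexts are needed in our proofs only for the logarithms in part (a).

## 2. Proof

For the upper bounds we compare the algorithm with the distribution that TS would use at the same posterior. For the lower bounds we build one problem for each of the two costs. Lemmas 1–3 are stated and proved at the end of the paper.

### Regret in one round

Fix a round, condition on the history and on $x_t$, and drop $t$ and $x_t$ from the notation. Write $p_i,q_i$ for $p_t(i),q_t(i)$. Let $\mu_i=f^*(i)$, and let $*$ denote the arm $a_{f^*}$. The regret of the round is $r=\mu_*-\sum_iq_i\mu_i$. Define
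$$d(f)=\sum_i q_i\,(f(i)-\mu_i)^2,\qquad \bar f=\sum_f w(f)f,\qquad D_\alpha=\sum_f w(f)^\alpha d(f).$$

Let $S=\{i:p_i>0\}$. It contains $*$, since $p_*\ge1/W$. For $i\in S$ put $e_i=\min\{d(f):a_f=i\}$. Subadditivity of $u^\alpha$ gives
$$\sum_{i\in S}p_i^\alpha e_i\le D_\alpha\qquad(0<\alpha\le1).\tag{1}$$

Suppose $q$ is positive on $S$, and let $i,j\in S$. A model $f$ attaining $e_i$ has $f(j)\le f(i)$. Hence
$$\mu_j-\mu_i\le|\mu_j-f(j)|+|f(i)-\mu_i|\le\sqrt{e_i/q_j}+\sqrt{e_i/q_i}.\tag{2}$$

**Proposition 1.** *If $\varphi$ is a concave link with $\varphi(0)=0$, then*
$$r\le\sqrt{d(\bar f)/q_*}+\sqrt{nD_1}+\sum_{i\in S}\min\big\{q_i,\ 2\sqrt{q_ie_i}\big\}.\tag{3}$$

*Proof.* The support of $q$ is $S$, and all sums over arms in this proof run over $S$. Write
$$r=\Big(\mu_*-\sum_ip_i\mu_i\Big)+\sum_i(p_i-q_i)\mu_i.$$

For the first part we use the decoupling argument of [8, 11]. Since $f(*)\le f(a_f)$,
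$$\begin{aligned}\mu_*-\sum_ip_i\mu_i&\le\mu_*-\bar f(*)+\sum_fw(f)\big(f(a_f)-\mu_{a_f}\big)\\&\le\sqrt{d(\bar f)/q_*}+\sum_{f:\,w(f)>0}w(f)\sqrt{d(f)/q_{a_f}}\\&\le\sqrt{d(\bar f)/q_*}+\Big(D_1\sum_i p_i/q_i\Big)^{1/2}.\end{aligned}$$
Both $\varphi(u)$ and $u/\varphi(u)$ are nondecreasing. Chebyshev's sum inequality therefore gives
$$\sum_i\frac{p_i}{q_i}=\Big(\sum_j\varphi(p_j)\Big)\Big(\sum_i\frac{p_i}{\varphi(p_i)}\Big)\le n\sum_ip_i=n.$$

The second part equals
$$\sum_{i,j}q_ip_j(\mu_j-\mu_i)=\sum_{i,j:\ p_i<p_j}(q_ip_j-q_jp_i)(\mu_j-\mu_i).$$
Let $p_i<p_j$. By concavity, the coefficient $q_ip_j-q_jp_i$ lies in $[0,q_ip_j]$. By monotonicity $q_i\le q_j$, so (2) gives $\mu_j-\mu_i\le\min\{1,2\sqrt{e_i/q_i}\}$. Summing over $j$ yields the last term of (3). ∎

In (3) the large factor $1/q_*$ multiplies only the error of the posterior mean. This is why the two costs add rather than multiply.

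### Different cases of the upper bound

We sum over rounds using $E\sum_t\sqrt{X_t}\le(T\,E\sum_tX_t)^{1/2}$ and Lemma 2. In cases 1–3 the link is $u^h$ with $0<h<1$. Then $1\le\sum_jp_j^h\le n^{1-h}$, so
$$q_i\le p_i^h,\qquad 1/q_*\le n^{1-h}W^h.$$

**1. Few arms, $n\le N^h$.** By Cauchy–Schwarz and (1), $\sum_{i\in S}\sqrt{q_ie_i}\le\sqrt{nD_h}$. Also $D_1\le D_h$. So (3) gives
$$r\le\sqrt{n^{1-h}W^hd(\bar f)}+3\sqrt{nD_h}.$$
Lemma 2(a,b) gives
$$R_T(h)\le\sqrt{TA/\bar h}+3\sqrt{TB\log N/\bar h}.$$

**2. Many arms, $n>N^h$.** Here $B=N$. Put $v_i=\min\{1,nq_i\}$, so that $\sum_{i\in S}q_i/v_i\le2$. By (2) with $j=*$ and Cauchy–Schwarz,
$$r\le\Big(\sum_{i\in S}\frac{q_i}{q_*}e_i\Big)^{1/2}+\Big(2\sum_{i\in S}v_ie_i\Big)^{1/2}.$$
We have $q_i\le q_i/q_*\le(Wp_i)^h\le\sum_{f:\,a_f=i}L(f)^h$, and $\min\{1,\cdot\}$ is subadditive. Thus
$$r\le\Big(\sum_fL(f)^hd(f)\Big)^{1/2}+\Big(2\sum_f\min\{1,nL(f)^h\}\,d(f)\Big)^{1/2}.$$
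Lemma 2(d,e) gives $R_T(h)\le C_h\sqrt{TN\log N}$.

Cases 1 and 2 prove the upper bound of Theorem 1(a), for every $T$.

**3. Short horizons.** Let $G_0=(nT)^{1/(1+h)}$. Arms with $p_i\le1/G_0$ contribute at most $nG_0^{-h}$ in total to the last sum in (3). The other arms have $q_i\le G_0^{1-h}p_i$, and contribute at most $2(nG_0^{1-h}D_1)^{1/2}$. Note that
$$TnG_0^{-h}=(TnG_0^{1-h})^{1/2}=G_0\ge\sqrt{nT}.$$
Lemma 2(a,c) gives $R_T(h)\le\sqrt{TA/\bar h}+CG_0\log N$. Together with cases 1 and 2 and the trivial bound $T$, this proves the upper bound of Theorem 1(b).

**4. The link $u+\gamma\sqrt u$ with $\gamma=(n\log N)^{-1/2}$.** The normalising sum lies in $[1,2]$. So $q_i\le p_i+\gamma\sqrt{p_i}$ and $1/q_*\le2\sqrt W/\gamma$. By (1) and (3),
$$r\le\big(2\sqrt W\,d(\bar f)/\gamma\big)^{1/2}+3\sqrt{nD_1}+2\sqrt{n\gamma D_{1/2}}.$$
Lemma 2(a,b,c) gives
$$R_T(\varphi)\le C(nN\log N)^{1/4}\sqrt T+C\sqrt{nT}\log N.$$
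The first term dominates when $n\le N/\log^3N$, which proves the upper bound of Theorem 2(a). For all $n\le N$ the right side is at most $C(nN)^{1/4}\sqrt T\log N$.

**5. The link $(1-\gamma)u+\gamma/n$.** This is Li's argument [4], applied to the exact posterior. All $q_i$ are at least $\gamma/n$, so (1) and (2) give
$$r\le\gamma+\sum_ip_i(\mu_*-\mu_i)\le\gamma+2\sqrt{nD_1/\gamma}.$$
For $T>n$ take $\gamma=(n/T)^{1/3}$. Lemma 2(c) gives regret at most $Cn^{1/3}T^{2/3}\log N$. Together with case 4 and the trivial bound $T$, this proves the upper bound of Theorem 2(b).

### Wrong information

For a link $\varphi$ define
$$\psi(u)=\varphi(u)/\varphi(1-u),\qquad 0\le u\le\tfrac12.$$
This function is nondecreasing. The next construction adapts the poor-prior example of [5].

**Proposition 2.** *For every link,*
$$R_T(\varphi)\ge c\min\Big\{T,\sqrt{T/\psi(2/N)}\Big\},$$
*where $1/0=\infty$. For $0<h<1$ we also have $R_T(h)\ge c\min\{T,\sqrt{TA}\}$. A single context suffices for both bounds.*

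*Proof.* Let $0<\delta\le\frac18$ and $1\le k\le n-1$. Every model gives mean $\frac12$ to arms $1,\dots,k$ and mean $\frac12-\delta$ to the other arms, with one exception: $f^*$ gives mean $\frac12+\delta$ to arm $n$. Distribute the best arms of the $N-1$ wrong models as evenly as possible among $1,\dots,k$.

All wrong models have the same likelihood ratio $\ell$, which changes only when arm $n$ is played. Say that $\ell$ *escapes* when it first leaves $(\frac12,2)$. Until then $p_n\le2/N$, and we have $q_n\le\min\{s,\frac12\}$ with $s$ as follows.

- For a general link take $k=1$. Then $p_1\ge1-2/N\ge p_n$, so $s=\psi(2/N)$ works.
- For the link $u^h$ with $h<1$ take $k=n-1$. Then $p_j\ge1/(4k)$ for $j\le k$, so
$$q_n\le\frac{(2/N)^h}{k(4k)^{-h}}\le\frac{16}{A}=:s.$$
Also $q_n\le\frac12$, because $\sum_{j\le k}p_j^h\ge(1-p_n)^h\ge p_n^h$.

By Lemma 3, an escape within $T$ rounds has probability at most $300\delta^2sT$. Take $\delta=\min\{\frac18,(600sT)^{-1/2}\}$, so that this probability is at most $\frac12$. Each round that starts before the escape has conditional regret at least $\delta/2$. The regret is therefore at least $\delta T/4$. ∎

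The ties in the case $k>1$ are inessential. One can raise each wrong model's mean at its own best arm by $\varepsilon$ and let $\varepsilon\to0$. The regret converges because $u^h$ is continuous.

### Good information

Now the wrong models will disagree with the truth a few at a time, so that the algorithm pays separately to check each one. Rounds with no regret will then equalise their weights, and the algorithm will pay again. This can be repeated about $\log N$ times before the true model dominates the posterior.

**Proposition 3.** *Let $G,J$ be integers with $2\le G\le N-1$ and $1\le J\le\lceil\log_4G\rceil$, and let $T\ge2J$. Suppose*
$$0<s\le\min\Big\{1,\ \min\{n,G\}\,\psi\Big(\frac1{16G}\Big)\Big\}.$$
*Then $R_T(\varphi)\ge c\min\{sT,\sqrt{sTGJ}\}$. For $J=1$ this holds with i.i.d. contexts.*

*Proof.* Put
$$u=\frac1{16G},\qquad m=\min\{n-1,\lfloor G/2\rfloor\},\qquad\delta=\min\Big\{\frac18,\sqrt{\frac{GJ}{sT}}\Big\}.$$
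Since $m\ge\min\{n,G\}/3$,
$$\frac{m\psi(u)}{1+m\psi(u)}\ge\frac s6.\tag{4}$$

We use two kinds of context.

- *Test.* The true means are $\frac12$ for arm 1 and $\frac12-\delta$ for every other arm. We assign $m$ wrong models to the arms $2,\dots,m+1$, one to each. An assigned model predicts $\frac12+\delta$ at its own arm and is correct elsewhere. All other models are correct at every arm.
- *Reset.* All arms have true mean 1, and each wrong model $f$ predicts a chosen value $b_f\in[0,1]$ at all arms. The round has no regret and multiplies $L(f)$ by exactly $b_f$.

Only finitely many contexts will be needed, as there are finitely many histories of length at most $T$.

Round 1 is a reset that leaves $G$ wrong models with $L(f)=1$ and gives the other wrong models $L(f)=0$. Phases $j=0,\dots,J-1$ follow.

At the start of phase $j$, each of the $G$ surviving wrong models has $L(f)=4^{-j}$. During the phase write $L(f)=4^{-j}\ell_{f,j}$, and call $f$ *active* until $\ell_{f,j}$ leaves $(\frac12,2)$. While more than $G/2$ models are active, present a test of $m$ active models. The phase ends as soon as at least $G/2$ are inactive.

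By Lemma 3, all the $\ell_{f,j}$ lie in $[\frac14,4]$. So if $j<J-1$, a reset with $b_f=1/(4\ell_{f,j})\le1$ prepares phase $j+1$. After the last phase the contexts are arbitrary.

During phase $j$ we have $G4^{-j}\ge1$, and hence
$$W\le1+4G4^{-j}\le5G4^{-j}.$$
Every active model therefore has posterior mass at least $1/(10G)\ge u$. In a test, this gives $p_i\ge u$ for $2\le i\le m+1$, and $p_1\le1-u$. By monotonicity of $\varphi$ and (4), an arm other than 1 is played with probability at least $s/6$.

Let $M$ be the number of such plays in test rounds, so that the regret is at least $\delta\,EM$. Let $\mathcal E$ be the event that all $J$ phases finish within $T$ rounds.

- If $P(\mathcal E)\ge\frac12$, apply Lemma 3 to the $GJ$ processes $\ell_{f,j}$. At least $GJ/2$ of them escape on $\mathcal E$, and there are at most $M$ updates. So $EM\ge GJ/(1200\delta^2)\ge sT/1200$.
- Otherwise, with probability at least $\frac12$ there are at least $T-J\ge T/2$ tests. So $EM\ge sT/24$.

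In both cases the regret is at least $\delta sT/1200$, as required.

It remains to treat i.i.d. contexts with $J=1$. Form $G$ groups, each consisting of $g=\lfloor(N-1)/G\rfloor\ge N/(2G)$ identical wrong models. Let any remaining models be copies of $f^*$. Every context is a test of an independent, uniformly random $m$-tuple of distinct groups. A group is active until its likelihood ratio first leaves $(\frac12,2)$.

Call a round *regular* if, at its start, $W\le4N$ and more than $G/2$ groups are active. In such a round an active group has posterior mass at least $g/(8N)\ge u$. If the tuple contains $v$ active groups, an arm other than 1 is played with probability at least $v\psi(u)/(1+m\psi(u))$. Given the history, $v$ has mean at least $m/2$. So by (4) this probability averages at least $s/12$.

If with probability at least $\frac12$ at least $G/2$ groups become inactive within $T$ rounds, Lemma 3 applied to the stopped likelihood ratios gives $EM\ge sT/1200$ as before. Otherwise, note that $W_t$ is a nonnegative martingale of mean $N$, so $P(\max_tW_t>4N)\le\frac14$. Then all $T$ rounds are regular with probability at least $\frac14$, and $EM\ge sT/48$. ∎

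### Final regret bounds

**Lower bounds in Theorem 1.** For $h\ge1$ we have $\psi(2/N)=(2/(N-2))^h\le4/N$, and Proposition 2 gives the claim.

Let $0<h<1$. Proposition 2 supplies the term $\sqrt{TA}$ in both parts. Put $s_G=\min\{1,nG^{-h}\}$. Since $\psi(1/(16G))\ge G^{-h}/16$ and $G^{1-h}\ge1$, Proposition 3 applies with $s=s_G/16$.

For (a), take $G=N-1$ and $J=\lceil\log_4G\rceil$. Then $s_GT\ge T/N\ge N\log N$ and $s_GG\ge B/2$. Hence $R_T(h)\ge c\sqrt{TB\log N}$.

For (b), take $J=1$ and $G=\min\{N-1,\lfloor G_0\rfloor\}$, where $G_0=(nT)^{1/(1+h)}\ge2$. Then $s_GT\ge\min\{T,G_0\}$. Moreover $s_GTG$ is at least $TB/2$ if $G=N-1$, and at least $\min\{T,G_0\}^2/2$ otherwise. Hence $R_T(h)\ge c\min\{T,G_0,\sqrt{TB}\}$. This completes the proof of Theorem 1. ∎

**Lower bounds in Theorem 2.** Fix any link and any $\tau\in(0,1/n]$. Take $G=\lfloor N/32\rfloor$, so that $1/(16G)\ge2/N$ and $\min\{n,G\}\ge n/64$. If $\psi(2/N)\le\tau$, use Proposition 2. Otherwise use Proposition 3 with $s=n\tau/64$. In either case, for every $J$ allowed in Proposition 3,
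$$R_T(\varphi)\ge c\min\Big\{T,\ \sqrt{T/\tau},\ n\tau T,\ \sqrt{n\tau TNJ}\Big\}.\tag{5}$$

For (a), take $J=\lceil\log_4G\rceil$ and $\tau=(nN\log N)^{-1/2}$. The second and fourth entries of (5) have order $(nN\log N)^{1/4}\sqrt T$. The other two are at least this large because $T\ge N^2\log N$.

For (b), take $J=1$. If $T\le n$, then $\tau=1/n$ gives the bound $cT$. If $T>n$, then $\Lambda\ge\sqrt{nT}$, so we may take $\tau=T/\Lambda^2$. The four entries of (5) become
$$T,\qquad\Lambda,\qquad nT^2/\Lambda^2,\qquad\sqrt{nN}\,T/\Lambda,$$
and each is at least $\Lambda$. This completes the proof of Theorem 2. ∎

## Further remarks about the results

1. Fix $n$ and let $N=T^\nu$ with $\nu>0$. By Theorem 1(b), $h=\frac12$ gives the smallest power of $T$ whenever $\nu\le\frac23$. For $\nu>\frac23$ the best exponent is smaller: it is the positive root of $\nu h(1+h)=1-h$.

2. Tempering the likelihood cannot replace the parameter $h$. All our lower bounds remain valid if $w_t(f)$ is proportional to $L_t(f)^\eta$ with $0<\eta\le1$. Indeed, $\ell^\eta$ lies between $1$ and $\ell$, we have $4^{-j\eta}\ge4^{-j}$, and $\sum_fL_t(f)^\eta$ is a nonnegative supermartingale. In particular, when $N\ge n^{1/3}T^{2/3}$ and $T\ge n$, no choice of link and of such an $\eta$ improves the polynomial order of Li's bound.

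3. We do not know whether the logarithms in Theorems 1(a) and 2(a) are necessary for i.i.d. contexts.

## Facts and theorems used in the analysis

**Lemma 1 (Fractional moments).** *Let $Y$ be Bernoulli with mean $b$, and let $\rho$ be the likelihood ratio of Bernoulli$(a)$ to Bernoulli$(b)$ at $Y$. For $0<\alpha<1$,*
$$E\rho^\alpha\le1-\bar\alpha(a-b)^2.$$

*Proof.* We have $E\rho^\alpha=a^\alpha b^{1-\alpha}+(1-a)^\alpha(1-b)^{1-\alpha}$. By symmetry we may assume $\alpha\le\frac12$. Put $H=\sqrt{ab}+\sqrt{(1-a)(1-b)}$. The AM–GM inequality gives
$$H^2\le ab+(1-a)(1-b)+a(1-a)+b(1-b)=1-(a-b)^2,$$
so $H\le1-(a-b)^2/2$. It also gives $x^\alpha y^{1-\alpha}\le2\alpha\sqrt{xy}+(1-2\alpha)y$ for $x,y\ge0$. Hence $E\rho^\alpha\le2\alpha H+1-2\alpha\le1-\alpha(a-b)^2$. ∎

The next lemma uses familiar potential arguments. The process $W_t$ is the martingale of [5], logarithmic potentials appear in [4, 11], and a power potential for TS appears in [3].

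**Lemma 2 (Cumulative errors).** *For every link and every $0<\alpha<1$, with sums over $1\le t\le T$:*

*(a)* $\ E\sum_tW_t^\alpha\,d_t(\bar f_t)\le N^\alpha/\bar\alpha$;

*(b)* $\ E\sum_tD_{\alpha,t}\le N^{1-\alpha}\log N/\bar\alpha$;

*(c)* $\ E\sum_tD_{1,t}\le e\log^2N$;

*(d)* $\ E\sum_t\sum_fL_t(f)^\alpha\,d_t(f)\le N/\bar\alpha$;

*(e)* $\ E\sum_t\sum_f\min\{1,nL_t(f)^\alpha\}\,d_t(f)\le2N\log(1+n)/\bar\alpha$.

*Proof.* Let $E_t$ denote expectation given the history and $x_t$. The ratio $W_{t+1}/W_t$ is the one-step likelihood ratio of $\bar f_t$ to $f^*$. Averaging Lemma 1 over the arm gives
$$E_tL_{t+1}(f)^\alpha\le L_t(f)^\alpha\big(1-\bar\alpha\,d_t(f)\big),\qquad E_tW_{t+1}^\alpha\le W_t^\alpha\big(1-\bar\alpha\,d_t(\bar f_t)\big).$$
Telescoping proves (a) and (d).

Put $V_t=\sum_fL_t(f)^\alpha$, so that $V_1=N$ and $1\le V_t\le N^{1-\alpha}W_t^\alpha$. By Jensen's inequality,
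$$\log V_t-E_t\log V_{t+1}\ge\frac{\bar\alpha}{V_t}\sum_fL_t(f)^\alpha d_t(f)\ge\bar\alpha N^{\alpha-1}D_{\alpha,t}.$$
Telescoping proves (b). Part (c) follows from (b) with $\alpha=1-1/\log N$, since $D_1\le D_\alpha$.

For (e), fix $f$ and put $y_t=nL_t(f)^\alpha$. In the same way,
$$\log(1+y_t)-E_t\log(1+y_{t+1})\ge\bar\alpha\,d_t(f)\frac{y_t}{1+y_t}\ge\frac{\bar\alpha}2\,d_t(f)\min\{1,y_t\}.$$
Sum over $t$ and $f$. ∎

**Lemma 3 (Escapes).** *Let $0<\delta\le\frac18$, and consider finitely many processes starting at 1. In each round, after the arm is chosen and before its reward is seen, at most one process lying in $(\frac12,2)$ is selected for an update. It is multiplied by the likelihood ratio of Bernoulli$(\frac12\mp\delta)$ to the true reward law Bernoulli$(\frac12\pm\delta)$.*

*Let $U$ be the number of updates in $T$ rounds, and let $K$ be the number of processes that have left $(\frac12,2)$. Then all processes stay in $[\frac14,4]$, and*
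$$EK\le300\,\delta^2\,EU.$$

*Proof.* Each multiplier lies in $[\frac35,\frac53]$, which gives the first claim. It has conditional mean 1 and conditional variance $16\delta^2/(1-4\delta^2)\le18\delta^2$.

Let $Q$ be the sum of $(\ell-1)^2$ over all the processes $\ell$. It starts at 0, and an update increases it in conditional mean by at most $4\cdot18\delta^2$. After $T$ rounds, $EQ\le72\delta^2EU$ and $Q\ge K/4$. ∎
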